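# How Useful Can a Partial Model Be? A Threshold at One Quarter for Model Identification by Trials

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a system comes without a model, one can be inferred for diagnosis by disabling components and testing whether an action still succeeds. Finding every minimal activating set in this way is known to take exponentially many trials in the worst case. We ask how good an incomplete model can be. Its error is at most $d$ if each of its diagnoses becomes a true diagnosis after at most $d$ components are added.

For monotone systems with $n$ components and at most $s$ minimal activating sets, we show that $(s+1)(n+1)$ trials achieve error $n/4$ if runtime is unrestricted. For every fixed $0<\varepsilon<1/4$ and $s=n^2$, error $\varepsilon n$ requires $n^{\Omega(\log n/\log\log n)}$ trials in the worst case, even with randomization. For such $\varepsilon$ and polynomially bounded $s$, polynomially many trials suffice exactly when $s\le n\,e^{O(\sqrt{\log n})}$. Unless NP = RP, no algorithm with runtime polynomial in $n$ and $s$ guarantees error $(1-\eta)n$ for any fixed $\eta>0$. Finally, for fixed $s$ and $d<\lfloor s/2\rfloor$ we characterize the exact exponent of $n$ in the number of trials.

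## 1 INTRODUCTION

A robot can usually perform an action in several ways, each relying on a different set of components. If the action fails, every one of these sets must contain a faulty component. A list of the minimal such sets therefore gives model-based diagnosis (MBD) what it needs, since the diagnoses are the hitting sets of the list (Reiter, 1987).

Sadov *et al.* (2010) proposed to obtain this list by trials, each of which enables some components and attempts the action. Trials are expensive, and failed trials may be harmful. For $n$ components and $s$ minimal activating sets, they give a pruned depth-first search with a bound of $O(sn^{s+1})$ trials. They also give a binary search with exponential runtime and a stated bound of $O(sn^2\log n)$ trials.

The second bound cannot hold in general, because $\Omega(n^{s-1})$ trials are known to be necessary for fixed $s$ (Abasi *et al.*, 2014). Yet diagnosis may not need the complete list. An incomplete list accepts some diagnoses that are too small to explain the failure, but it remains useful if a few more components always repair them. We call the number of components needed its *error*.

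In this paper we determine how far this relaxation can improve on the results of Sadov *et al.* All bounds are worst-case and assume, as they do, that enabling a component never causes a failure.

1. **Error $n/4$ takes few trials.** A deterministic algorithm with exponential runtime achieves it with $(s+1)(n+1)$ trials (Theorems 1 and 2).
2. **The constant $1/4$ is optimal.** For fixed $0<\varepsilon<1/4$ and $s=n^2$, error $\varepsilon n$ requires $n^{\Omega(\log n/\log\log n)}$ trials, and $n^{O(\log n)}$ suffice. For polynomially bounded $s$, the number of trials is polynomial exactly when $s\le n\,e^{O(\sqrt{\log n})}$ (Theorems 3 and 4, Corollary 1).
3. **Choosing the trials is hard.** Unless NP = RP, runtime polynomial in $n$ and $s$ cannot guarantee even error $0.99n$ (Theorem 5).
4. **Few activating sets give an exact trade-off.** For fixed $s$ and $d<\lfloor s/2\rfloor$, error $d$ takes $\Theta(n^\kappa)$ trials, where $\kappa$ is given by a classical extremal problem on hypergraphs (Theorem 6).

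The second item is our main result. All the lower bounds hold for adaptive randomized algorithms that are given $s$.

## 2 RELATED WORK

Complete identification is the problem of learning a monotone DNF formula from membership queries. Angluin (1988) proved an exponential lower bound by hiding one term among disjoint known terms. Angluin and Chen (2006) and Abasi *et al.* (2014) studied the dependence on the number and size of the terms, and the latter obtain $\Theta(n^{s-1})$ for fixed $s\ge2$. A single hidden term causes error only 1, so these hard instances do not rule out even a very accurate partial model. Our hidden sets must survive the removal of any $\varepsilon n$ components and still be hard to find.

Other work relaxes the problem differently. Gainanov (1984) and Kurz (2014) compare the number of trials with the number of minimal activating sets plus maximal failing sets, which can be exponential in $s$. Blum *et al.* (1998) disregard points near the boundary of a concept, but their learner also receives random examples. Our learner has only trials, and its guarantee covers every state. We know of no earlier bounds for this problem.

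Our construction uses Ruzsa–Szemerédi graphs, whose edges split into large induced matchings (Ruzsa and Szemerédi, 1978). Fischer *et al.* (2002) built $N$-vertex graphs with $N^{\Omega(1/\log\log N)}$ such matchings of linear size, and Goel *et al.* (2012) brought the size close to $N/4$. They used these graphs for lower bounds in monotonicity testing and in streaming, respectively, by hiding a random matching. Fox *et al.* (2017), sharpening an observation of Alon, showed by a coding argument that only constantly many matchings can have size $cN$ when $c>1/4$. Lemma 4 below is the known construction, with a proof for convenience. What we add is its conversion into a hard identification problem, together with algorithms that meet it.

## 3 APPROXIMATE MODEL IDENTIFICATION

We use the setting of Sadov *et al.* (2010) with one fixed action. A system has a set $C$ of $n$ components. A *state* $S\subseteq C$ lists the enabled components. A *trial* reveals whether $S$ activates the action, written $\Phi(S)$.

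**Assumption 1.** *Every superset of an activating state is activating. The state $C$ is activating and the empty state is not.*

For a family $\mathcal F$ of nonempty sets, let $\mathcal F[S]$ consist of its members contained in $S$. We call $S$ *$\mathcal F$-free* if $\mathcal F[S]$ is empty. In the system *generated* by $\mathcal F$, the failing states are exactly the $\mathcal F$-free ones.

**Definition 1** (model and diagnosis)**.** *The* model *$\mathcal M$ is the family of minimal activating sets. A* submodel *is a family $\mathcal P\subseteq\mathcal M$. A* diagnosis *of a family $\mathcal F$ is a set of components meeting every member of $\mathcal F$, and $\tau(\mathcal F)$ is the least size of a diagnosis.*

**Definition 2** (error)**.** *The error $\mathrm{err}(\mathcal P)$ of a submodel is the least $d$ such that every diagnosis of $\mathcal P$ can be extended to a diagnosis of $\mathcal M$ by adding at most $d$ components.*

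For instance, suppose a robot can push a box with its left arm $\{c_1,c_2\}$, its right arm $\{c_3,c_4\}$, or its two shoulders $\{c_1,c_3\}$. The submodel consisting of the two arms accepts the false diagnosis $\{c_2,c_4\}$. Adding $c_1$ repairs it, and the error is 1.

A set $X$ is a diagnosis of $\mathcal P$ exactly when $C\setminus X$ is $\mathcal P$-free. The sets that $X$ has yet to meet are those of $\mathcal M[C\setminus X]$. Hence

$$\mathrm{err}(\mathcal P)=\max_{S\text{ is }\mathcal P\text{-free}}\tau(\mathcal M[S])\ \le\ \tau(\mathcal M\setminus\mathcal P).\tag{1}$$

Error 0 means $\mathcal P=\mathcal M$. In general, removing a minimum diagnosis of $\mathcal P[S]$ from $S$ leaves a $\mathcal P$-free state, so

$$\tau(\mathcal P[S])\le\tau(\mathcal M[S])\le\tau(\mathcal P[S])+\mathrm{err}(\mathcal P).$$

Thus, in every state, a submodel predicts within its error how many faults it takes to stop the action.

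**Definition 3** (approximate identification problem)**.** *A randomized adaptive algorithm solves the $(n,s,d)$ problem if, on every system with $n$ components and $|\mathcal M|\le s$, it returns a submodel of error at most $d$ with probability at least $2/3$. The least worst-case number of trials of such an algorithm is $T(n,s,d)$.*

Runtime is unrestricted in this definition. Clearly $T$ is nondecreasing in $s$.

## 4 IDENTIFICATION ALGORITHMS

Our algorithms are deterministic and share one standard routine.

**Subroutine 1.** *Shrink($S$), for an activating state $S$: try disabling each component of $S$ in turn, and leave it disabled if the action still succeeds.*

Shrink uses at most $n$ trials and returns a minimal activating subset of $S$. If $S$ is $\mathcal P$-free, this subset is not yet in $\mathcal P$. The algorithms add only outputs of Shrink to $\mathcal P$, so they always return a submodel.

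### 4.1 A Distant Trials Approach

Algorithm 1 never tries a state that is almost contained in a state known to fail. Among the other unresolved states, it tries a largest one.

**Algorithm 1** Distant_Trials
(**input**: system $C$; **output**: submodel $\mathcal P$)

```
1: P ← ∅;  Failed ← ∅
2: while some P-free state S has |S \ F| > n/4 for all F in Failed do
3:     let S be a largest such state
4:     if Φ(S) then add Shrink(S) to P
5:     else add S to Failed
6: end while
7: return P
```

In the box example, the algorithm may find the two arms and then fail on $\{c_1,c_4\}$ and $\{c_2,c_3\}$. No state then passes line 2, and it stops with error $1=n/4$.

We first prove the error guarantee.

**Theorem 1.** *The output of Algorithm 1 has error at most $n/4$.*

*Proof.* At termination, every $\mathcal P$-free state $S$ has $|S\setminus F|\le n/4$ for some failed state $F$. No activating set lies inside $F$, so $S\setminus F$ is a diagnosis of $\mathcal M[S]$. Now apply (1). □

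Next we count the trials. The argument is that of the Plotkin bound for codes (Plotkin, 1960).

**Theorem 2.** *If $|\mathcal M|\le s$, Algorithm 1 makes at most $(s+1)(n+1)$ trials.*

*Proof.* There are at most $s$ successful iterations, each with at most $n+1$ trials. It remains to show that at most $n+1$ iterations fail.

The collection of states passing line 2 only shrinks, so the chosen states have nonincreasing sizes. If $F$ enters *Failed* before $F'$, then

$$|F\setminus F'|\ge|F'\setminus F|>n/4.$$

The two states differ in more than $n/2$ components, so their $\pm1$ indicator vectors have negative inner product.

Suppose there were $n+2$ such vectors $x_i\in\mathbb R^n$. An affine dependence among them gives $z=\sum_{i\in I}\alpha_ix_i=\sum_{j\in J}\alpha_jx_j$, with $I,J$ disjoint and nonempty and all coefficients positive. Then $z\cdot z=\sum_{i\in I,j\in J}\alpha_i\alpha_j\,x_i\cdot x_j<0$, which is impossible. □

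### 4.2 A Covering Approach

For smaller errors we use the following scheme. Its parameter is a rule that assigns to each $\mathcal P$ a list $\mathrm{List}(\mathcal P)$ of $\mathcal P$-free states.

**Algorithm 2** Cover_And_Shrink
(**input**: system $C$, rule List; **output**: submodel $\mathcal P$)

```
1: P ← ∅
2: repeat
3:     try the states of List(P) until one succeeds or none is left
4:     if a state S succeeded then add Shrink(S) to P
5: until no state succeeded
6: return P
```

If every list has length at most $L$, the scheme makes at most $(s+1)(L+n)$ trials. No state of the last list contains an activating set.

Fix $0<\varepsilon<1$ and let $s\ge3n$. Put

$$\ell=\ln\frac sn,\qquad k=\Big\lceil\frac8\varepsilon\Big(\ell+\ln\frac8\varepsilon\Big)\Big\rceil,\qquad\Delta=\frac{2ks}{\varepsilon n},\qquad p=\frac1{2k\Delta}.$$

Call a set *short* if it has at most $k$ components, and *long* otherwise. Long sets contribute little error, by the sampling argument of Alon (1990).

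**Lemma 1.** *A family of at most $s$ long sets has a diagnosis of size at most $\varepsilon n/4$.*

*Proof.* Select each component independently with probability $\varepsilon/8$, then add one component from each set that was missed. A long set is missed with probability at most $e^{-\varepsilon k/8}\le\varepsilon n/(8s)$. The expected total size is at most $\varepsilon n/4$. □

For short sets we adapt the treatment of frequent variables in Abasi *et al.* (2014). They enumerate settings of these variables, whereas we disable them and charge them to the error.

**Lemma 2.** *For every family $\mathcal P$ of at most $s$ nonempty sets, there are a set $Z$ with $|Z|\le3\varepsilon n/4$ and a list of $\lceil2np^{-k}\rceil$ $\mathcal P$-free states such that every short $\mathcal P$-free set disjoint from $Z$ lies in a listed state.*

*Proof.* At most $sk/\Delta=\varepsilon n/2$ components belong to more than $\Delta$ short members of $\mathcal P$. Let $Z$ consist of these components and the diagnosis of the long members given by Lemma 1.

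Form $Q_0$ by selecting each component outside $Z$ independently with probability $p$. Obtain $Q$ by deleting from $Q_0$ the union of $\mathcal P[Q_0]$. Then $Q$ is $\mathcal P$-free. All members of $\mathcal P[Q_0]$ are short, since the long ones meet $Z$.

Let $H$ be short, $\mathcal P$-free and disjoint from $Z$. We have $H\subseteq Q_0$ with probability at least $p^k$. Condition on this event. At most $k\Delta$ short members of $\mathcal P$ meet $H$. Each has a component outside $H$, so it lies in $Q_0$ with probability at most $p$. Therefore

$$\Pr[H\subseteq Q]\ge p^k(1-k\Delta p)=p^k/2.$$

Take $\lceil2np^{-k}\rceil$ independent copies of $Q$. The probability that some such $H$ lies in none of them is at most $2^ne^{-n}<1$. □

**Theorem 3.** *For every $0<\varepsilon<1$ there is a constant $K$ such that, whenever $s\ge3n$ and $\ell=\ln(s/n)$,*

$$T(n,s,\varepsilon n)\le sn\,e^{K\ell^2}.$$

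*Proof.* Run Algorithm 2 with the lists of Lemma 2, which can be found without trials. Every missed member of $\mathcal M$ is $\mathcal P$-free and lies in no state of the last list. It is therefore long or meets the last set $Z$. By Lemma 1 and (1), the error is at most $\varepsilon n/4+3\varepsilon n/4$.

The number of trials is at most $8sn\,p^{-k}$. Since $\ell>1$, both $k$ and $\ln(1/p)$ are $O(\ell)$, with constants depending only on $\varepsilon$. □

## 5 LOWER BOUNDS

### 5.1 Hiding Activating Sets

Each of our lower bounds starts from a fixed *visible* family $\mathcal V$ and adds a random *hidden* family $\mathcal H$. An algorithm must notice $\mathcal H$ to keep its error small.

**Lemma 3.** *Let $\mathcal V$ be a nonempty family of nonempty sets, and let $\mathcal H$ be a random family of nonempty sets. Let $\mathcal Q$ be a collection of $\mathcal V$-free states. Suppose that:*

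1. *always $|\mathcal V|+|\mathcal H|\le s$, and the union of $\mathcal H$ is $\mathcal V$-free;*
2. *$\Pr[\tau(\mathcal H)\le d]\le1/12$;*
3. *each $Q\in\mathcal Q$ contains a member of $\mathcal H$ with probability at most $\pi$.*

*Run any algorithm solving the $(n,s,d)$ problem on the system generated by $\mathcal V$. The probability that it has at most $q$ failed trials, all in $\mathcal Q$, is at most $3/4+q\pi$. In particular, if $\mathcal Q$ contains all $\mathcal V$-free states, then $T(n,s,d)\ge1/(4\pi)$.*

*Proof.* Let $B$ be the event in question. Draw $\mathcal H$ independently of the algorithm's random choices. Run the algorithm a second time, with the same choices, on the system generated by $\mathcal V\cup\mathcal H$.

The first run does not depend on $\mathcal H$. So the probability that $B$ holds and one of that run's failed trials contains a member of $\mathcal H$ is at most $q\pi$.

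If no failed trial contains a member of $\mathcal H$, the two runs receive the same answers and return the same $\mathcal P$. If the first run is correct, then $\mathcal P\subseteq\mathcal V$, so the union $S^*$ of $\mathcal H$ is $\mathcal P$-free. Every member of $\mathcal H$ contains a member of the second system's model $\mathcal M$, so $\tau(\mathcal M[S^*])\ge\tau(\mathcal H)$. By (1), the second run is then incorrect unless $\tau(\mathcal H)\le d$. Hence

$$\Pr[B]\le q\pi+\tfrac13+\tfrac13+\tfrac1{12}.$$

For the last claim, take an optimal algorithm and $q=T(n,s,d)$, so that $\Pr[B]=1$. □

### 5.2 Below One Quarter

A matching in a graph is *induced* if no other edge joins two of its vertices. We need the following graph (Fischer *et al.*, 2002; Goel *et al.*, 2012).

**Lemma 4.** *Let $0<\delta<1/4$, and let $D\ge1/\delta$ and $1\le t\le e^{\delta^2D/4}$ be integers. There is a graph on $N=2(2D^2)^D$ vertices whose edges split into $t$ induced matchings, each with exactly $m=\lceil(1-2\delta)N/4\rceil$ edges.*

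*Proof.* By Hoeffding's inequality, two independent uniform vectors $u,v\in\{\pm1\}^D$ satisfy $|u\cdot v|>\delta D$ with probability at most $2e^{-\delta^2D/2}$. A union bound gives a set $U$ of $t$ vectors with $|u\cdot v|\le\delta D$ for all distinct $u,v\in U$.

The vertices are a left and a right copy of $\Lambda=\{1,\dots,2D^2\}^D$. For $u\in U$, let $\phi_u(x)\in\{0,\dots,2D-1\}$ be the residue of $x\cdot u$ modulo $2D$. Consider the edges from a left vertex $x$ to the right vertex $x+u$, where $x+u\in\Lambda$ and $\phi_u(x)<(1-\delta)D$. They form a matching.

For uniform $x\in\Lambda$ the residue $\phi_u(x)$ is uniform, and $x+u\notin\Lambda$ with probability at most $1/(2D)\le\delta/2$. So this matching has at least $(1-2\delta)|\Lambda|/2$ edges. Keep exactly $m$ of them and call the result $I_u$. The graph is the union of the $I_u$, which are pairwise edge-disjoint.

Right endpoints of $I_u$ have $\phi_u$ in $[D,(2-\delta)D)$. If $x$ is a left endpoint of $I_u$ and $v\ne u$, then $(x+v)\cdot u$ is congruent to a number in $[-\delta D,D)$. Thus $x+v$ is not a right endpoint of $I_u$, and $I_u$ is induced. □

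We make every two-edge path of this graph an activating set. A failing state then contains only a small fraction of the edges, although it can contain the whole of any one matching. The hidden sets combine edges from independently chosen matchings in many copies of the graph.

**Theorem 4.** *For every $0<\varepsilon<1/4$ there are constants $c,K_0>0$ such that, whenever $K_0n\le s\le n^2$ and $\ell=\ln(s/n)$,*

$$T(n,s,\varepsilon n)\ \ge\ \frac1s\exp\Big(c\,\ell\,\min\Big\{\ell,\ \frac{\ln n}{\ln\ln n}\Big\}\Big).$$

*Proof.* Let $\delta=1/4-\varepsilon$. By the choice of $K_0$, we may take both $n$ and $\ell$ large in terms of $\delta$. Put

$$D=\Big\lceil\frac{\ln n}{5\ln\ln n}\Big\rceil,\qquad t=\big\lfloor\min\{e^{\ell/2},e^{\delta^2D/4}\}\big\rfloor,\qquad k=\Big\lfloor\frac{\ell-\ln3}{\ln(2/\delta)}\Big\rfloor.$$

Take the graph of Lemma 4. It has $N\le\sqrt n$ and $m\ge N/8$. Place $r=\lfloor n/N\rfloor$ disjoint copies of it on the components. Then $rN\ge n-\sqrt n$, $t>4$, and $1\le k\le\ln n\le\delta r/2$.

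*The visible sets.* Let $\mathcal V$ consist of the vertex sets of all two-edge paths. It is nonempty, since each copy has $tm>N/2$ edges. All degrees are at most $t$, so $|\mathcal V|\le nt^2/2\le s/2$.

*The hidden sets.* In each copy, choose one of the $t$ matchings uniformly and independently. Let $I$ be their union, so $|I|=rm$. A hidden set is formed by choosing $k$ distinct copies uniformly, choosing a uniform edge of $I$ in each, and taking the $2k$ endpoints. Given $I$, draw $\lfloor s/2\rfloor$ hidden sets independently to form $\mathcal H$.

We check the conditions of Lemma 3, with $\mathcal Q$ containing all $\mathcal V$-free states. Condition 1 holds by the size bounds and because $I$ is induced.

*Condition 2.* Fix $I$ and a subset $W\subseteq I$ with $|W|\ge\delta rm$. The edges of a hidden set can be drawn one at a time, each uniformly among the edges of $I$ in unused copies. At each step at least $\delta rm-km\ge\delta rm/2$ of the available edges are in $W$. So all $k$ edges are in $W$ with probability at least $(\delta/2)^k\ge3n/s$.

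There are at least $s/3$ independent draws, so the probability that none lies wholly in $W$ is at most $e^{-n}$. There are at most $2^n$ choices of $W$. With probability at least $1-(2/e)^n\ge11/12$, every such $W$ therefore contains all the edges of some hidden set.

A set of at most $(1-\delta)rm$ components leaves at least $\delta rm$ edges of $I$ untouched. On the event above, it cannot be a diagnosis of $\mathcal H$. Thus

$$\tau(\mathcal H)>(1-\delta)rm\ge(1-\delta)(1-2\delta)\frac{n-\sqrt n}4\ge(1-4\delta)\frac n4=\varepsilon n.$$

*Condition 3.* Fix a $\mathcal V$-free state $Q$. It induces a graph of maximum degree at most 1, so it contains at most $N/2$ edges of each copy.

Consider one hidden set, and condition only on its $k$ copies. In each of them, its edge is a uniform edge of a uniform matching, and hence uniform among all $tm$ edges of the copy. These $k$ edges are independent. So the set lies in $Q$ with probability at most

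$$\Big(\frac{N}{2tm}\Big)^k\le\Big(\frac4t\Big)^k.$$

We may take $\pi=(s/2)(4/t)^k$.

Lemma 3 now gives $T(n,s,\varepsilon n)\ge(t/4)^k/(2s)$. Finally, $k=\Omega(\ell)$ and $\ln(t/4)=\Omega(\min\{\ell,\ln n/\ln\ln n\})$, with constants depending only on $\delta$. □

The proof counts only failed trials, so the bound would persist if successful trials were free. Together with Theorem 3, it locates the boundary of polynomial identification.

**Corollary 1.** *Fix $0<\varepsilon<1/4$, and let $s=s(n)$ be bounded by a polynomial in $n$.*

1. *$T(n,s,\varepsilon n)$ is bounded by a polynomial in $n$ if and only if $s\le n\,e^{O(\sqrt{\ln n})}$.*
2. *If $s\ge n^{1+\gamma}$ for a fixed $\gamma>0$, then $n^{\Omega(\log n/\log\log n)}\le T(n,s,\varepsilon n)\le n^{O(\log n)}$.*

*Proof.* For the upper bounds, apply Theorem 3 to $\max\{s,3n\}$. For the lower bounds, apply Theorem 4 to $\min\{s,n^2\}$. In part 2 we have $\ell=\Theta(\ln n)$. If the condition of part 1 fails, then $\ell/\sqrt{\ln n}\to\infty$ along a subsequence. On that subsequence $\ell\min\{\ell,\ln n/\ln\ln n\}/\ln n\to\infty$, so the bound is superpolynomial. □

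### 5.3 The Cost of Choosing the Trials

Algorithm 1 makes few trials, but choosing them by exhaustive search takes exponential time. We now show that, unless NP = RP, no efficient algorithm comes near its guarantee.

We use the following theorem of Dinur *et al.* (2005). For every integer $a\ge3$ and every $\rho>0$, it is NP-hard to distinguish $a$-uniform hypergraphs $\mathcal V$ on $n$ vertices with

$$\text{YES: }\tau(\mathcal V)\le\Big(\frac1{a-1}+\rho\Big)n\qquad\text{from those with}\qquad\text{NO: }\tau(\mathcal V)\ge(1-\rho)n.$$

Their construction has vertex weights, which are removed by duplicating vertices, as they note.

**Theorem 5.** *Fix $0<\eta<1$. If a randomized algorithm solves the $(n,s,(1-\eta)n)$ problem for all $n$ and $s$ in time polynomial in $n$ and $s$, then NP = RP.*

*Proof.* Choose $b\ge1$ so that the algorithm takes at most $s^b$ steps when $s\ge n\ge2$. Choose $a\ge3$ with $1/(a-1)\le\eta/4$, and let $\rho=\frac12(\eta/2)^{3(b+2)}\le\eta/4$.

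We are given an instance $\mathcal V$, and may assume that it is nonempty and that $n$ is large. Set $s=2n^a$ and simulate the algorithm on the system generated by $\mathcal V$. Accept if some failed trial enables more than $\rho n$ components. This takes polynomial time. A NO instance is never accepted, since the complement of a failed state is a diagnosis of $\mathcal V$.

A YES instance has a $\mathcal V$-free state $S^*$ with $|S^*|\ge(1-\eta/2)n\ge n/2$. Put

$$k=\Big\lfloor\frac{\ln s}{2\ln(2/\eta)}\Big\rfloor\ge\frac{\ln s}{3\ln(2/\eta)}.$$

For the analysis, form $\mathcal H$ from $s/2$ independent sets, each consisting of the outcomes of $k$ independent uniform draws from $S^*$. Condition 1 of Lemma 3 holds.

A fixed $W\subseteq S^*$ with $|W|\ge\eta n/2$ contains a given hidden set with probability at least $(\eta/2)^k\ge s^{-1/2}$. It contains none with probability at most $e^{-\sqrt s/2}\le e^{-n}$. With probability at least $11/12$, every such $W$ therefore contains a hidden set. In that case $\tau(\mathcal H)>(1-\eta)n$, which gives condition 2.

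Let $\mathcal Q$ consist of the $\mathcal V$-free states of size at most $\rho n$. Condition 3 holds with $\pi=s(2\rho)^k\le s^{-b-1}$. By Lemma 3 with $q=s^b$, the simulation rejects with probability at most $3/4+1/s\le4/5$. Repeating it gives an RP algorithm for an NP-hard problem. □

## 6 A CONSTANT NUMBER OF ACTIVATING SETS

Sadov *et al.* (2010) argue that $s$ is constant in many physical systems. The question is then how much error must be accepted to lower the exponent of $n$.

Let $g(s,k)$ be the largest $\tau(\mathcal E)$ over $k$-uniform hypergraphs $\mathcal E$ whose numbers of vertices and edges sum to at most $s$. Shrinking edges cannot decrease $\tau$, so $g$ is nonincreasing in $k$. Also $g(s,1)=\lfloor s/2\rfloor$ and $g(s,s)=0$.

**Lemma 5.** *For $k\ge1$, error $g(s,k+1)$ can be achieved with at most $(s+1)((1+sn)^k+n)$ trials.*

*Proof.* Run Algorithm 2. When $\mathcal P=\{R_1,\dots,R_v\}$, fix an *anchor* $a_j\in R_j$ for each $j$. List all states $C\setminus\{x_1,\dots,x_v\}$ such that $x_j\in R_j$ for every $j$ and $x_j\ne a_j$ for at most $k$ indices. These states are $\mathcal P$-free, and there are at most $(1+sn)^k$ of them.

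At termination, let $H\in\mathcal M\setminus\mathcal P$ and $E(H)=\{j:a_j\in H\}$. Suppose $|E(H)|\le k$. For $j\in E(H)$ choose $x_j\in R_j\setminus H$, which exists because $H$ is minimal. For the other indices put $x_j=a_j$. The resulting state is listed and contains $H$, a contradiction.

So every $E(H)$ has at least $k+1$ elements. Choose exactly $k+1$ from each. This gives a $(k+1)$-uniform hypergraph with $v$ vertices and at most $s-v$ edges, which has a hitting set $J$ of size at most $g(s,k+1)$. The anchors $a_j$ with $j\in J$ meet every missed set, and (1) applies. □

The matching lower bound extends Angluin's construction from one hidden set to a hypergraph of them.

**Lemma 6.** *If $d<g(s,k)$ with $d\ge0$, $k\ge1$ and $n\ge2s$, then $T(n,s,d)\ge\lfloor n/s\rfloor^k/(4s)$.*

*Proof.* Let $\mathcal E$ attain $g(s,k)$ on the vertex set $\{1,\dots,v\}$. Let $\mathcal V$ consist of disjoint blocks $B_1,\dots,B_v$, each of size $\lfloor n/s\rfloor$. Choose $x_j\in B_j$ uniformly and independently, and let $\mathcal H$ consist of the sets

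$$H_E=\bigcup_{j\in E}(B_j\setminus\{x_j\}),\qquad E\in\mathcal E.$$

Condition 1 of Lemma 3 holds. The indices of the blocks met by a diagnosis of $\mathcal H$ form a hitting set of $\mathcal E$, so $\tau(\mathcal H)>d$ always.

A $\mathcal V$-free state omits some $y_j\in B_j$ for each $j$. It contains $H_E$ only if $x_j=y_j$ for all $j\in E$. Apply Lemma 3 with $\pi=s\lfloor n/s\rfloor^{-k}$. □

**Theorem 6.** *Fix integers $s$ and $0\le d<\lfloor s/2\rfloor$, and let $\kappa$ be the largest $k$ with $g(s,k)>d$. Then $T(n,s,d)=\Theta(n^\kappa)$.*

*Proof.* We have $\kappa\ge1$ and $g(s,\kappa+1)\le d<g(s,\kappa)$. Apply Lemmas 5 and 6 with $k=\kappa$. □

For $d=0$ this recovers the known exponent $s-1$. For $d\ge\lfloor s/2\rfloor$, Lemma 5 gives $O(n)$ trials.

The supremum of $\tau$ divided by the number of vertices plus edges, over $k$-uniform hypergraphs, is known as the Tuza constant $\theta_k$. Taking disjoint copies shows that $g(s,k)/s\to\theta_k$ as $s$ grows. It is known that $\theta_2=1/3$ and $\theta_3=1/4$ (Tuza, 1990; Chvátal and McDiarmid, 1992), and that $\theta_k=(1+o(1))(\ln k)/k$ (Alon, 1990). Thus, for large fixed $s$, the best error attainable with $O(n)$ trials is about $s/3$, and with $O(n^2)$ trials it is about $s/4$.

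## 7 SUMMARY AND FUTURE WORK

We studied how accurately a monotone system can be identified for diagnosis when some activating sets may be missed. With polynomially many activating sets and polynomially many trials, the smallest constant fraction of $n$ that can be guaranteed as error is exactly $1/4$. Any smaller fixed positive fraction is attainable at polynomial cost precisely when $s\le n\,e^{O(\sqrt{\log n})}$. If the runtime must also be polynomial, no constant fraction below 1 can be guaranteed for all systems unless NP = RP. For fixed $s$, the trade-off between error and trials is governed by the function $g(s,k)$.

One quantitative gap remains. For $s=n^2$, our two bounds differ by a factor of $\log\log n$ in the exponent. This factor enters only through the size of the graph in Lemma 4, and the proof of Theorem 4 would give $n^{\Omega(\log n)}$ from any family of such graphs with $t=N^{\Omega(1)}$. It would also be useful to know whether the hard systems of Section 5 can be excluded by structural assumptions that real robots satisfy.
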